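\documentclass[aps,pre,onecolumn,notitlepage,a4paper]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ent}{\mathcal{S}}
\newcommand{\hm}{\lfloor m/2\rfloor}

\begin{document}

\title{Limits of moment formulas for the entropy of stochastic blockmodel ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropy of the degree-corrected stochastic blockmodel is commonly approximated by the entropy of half-edge configurations plus a function of a few degree moments of each block. We determine how accurate an approximation of this form can be. Let $E$ be the number of edges, let $\rho$ be the largest edge probability in the configuration approximation, and let $\lambda$ be the corresponding bound on the number of self-loops. For fixed $m$ and sufficiently small $\rho$, the best worst-case error attainable with $m$ moments is of order $E\rho^m+\lambda\rho^{\lfloor m/2\rfloor}$, for simple graphs and multigraphs and for any number of blocks. The upper bound needs no further assumption. The lower bound assumes that the blocks, their degree cut-offs and their nonzero edge counts are not too small, and that connected pairs of blocks have comparable maximal edge probabilities. For a single block it shows that the error terms of McKay and of McKay and Wormald are the best possible for the moments which they use. At fixed small density, a bipartite ensemble on order $N$ vertices needs order $\ln N$ moments for bounded error. We also construct a graph with two partitions which Peixoto's likelihood series ranks in the wrong order whenever two or more of its correction terms are kept.
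\end{abstract}

\maketitle

\section{Introduction}

A stochastic blockmodel~\cite{holland} describes a network by dividing its vertices into blocks and specifying how many edges run between each pair of blocks. The degree-corrected model~\cite{karrer} prescribes the degrees as well. If $\Omega$ graphs meet these constraints, the entropy $\Ent=\ln\Omega$ is minus the log-likelihood of each of them. Comparing two partitions of an observed network therefore requires comparing two entropies~\cite{peixoto,peixoto17}.

Peixoto~\cite{peixoto} derived approximations to this entropy in which the degrees appear, apart from a sum of one-vertex terms, only through a few moments of each block. His expression for ``hard'' degree constraints uses two moments. His series for ``soft'' constraints uses $L+1$ moments when $L$ correction terms are kept. This form is valuable in inference, since moments are cheap to update when a vertex changes block. Here we ask how accurate \emph{any} formula built from $m$ moments can be.

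The answer involves the number of edges $E$, a maximal edge probability $\rho$, and a self-loop parameter $\lambda$, all defined in Sec.~\ref{sec:def}. For fixed $m$ and small $\rho$, the optimal worst-case error is of order
\begin{equation}\label{eq:main}
 E\rho^m+\lambda\rho^{\hm},
\end{equation}
with constants independent of the number of blocks. An explicit polynomial in the moments attains this error for every block structure (Theorem~\ref{th:upper}). No function of the moments does better, provided that the blocks, degree cut-offs and nonzero edge counts are not too small, and that connected pairs of blocks have comparable maximal edge probabilities (Theorem~\ref{th:lower}). For a single block of order $N$ vertices, with mean and maximum degree of order $N^\alpha$ and $0<\alpha<1$, it follows that $m$ moments determine the number of graphs asymptotically if and only if $\alpha<(m-1)/(m+1)$.

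Most rigorous work on such entropies concerns a single block, with $M=2E$ half-edges and maximum degree $\Delta$. McKay~\cite{mckay} showed that the two-moment formula of Bender and Canfield~\cite{bender} has error $O(\Delta^4/M)$. McKay and Wormald~\cite{mw} obtained error $O(\Delta^3/M)$ with three moments when $\Delta^3=o(M)$. Burstein and Rubin~\cite{burstein} gave a procedure for constructing approximations of arbitrary order when $\Delta\le M^{1/2-\tau}$ with $\tau>0$ fixed, and this is the closest precedent for our upper bound. Other formulas cover heavy-tailed~\cite{gao}, nearly regular~\cite{liebenau} and dense~\cite{bh} degree sequences, and hard and soft ensembles with blocks are compared in~\cite{garlaschelli}. We know of no earlier lower bound which applies to all moment formulas. A related question is how many moments determine the degree sequence itself, for which the answer is $\sqrt N$ up to logarithmic factors~\cite{gandikota}. The entropy needs far fewer: at fixed small density, order $\ln N$ moments are necessary and sufficient for bounded error in a bipartite ensemble (Theorem~\ref{th:dense}).

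Our tools come from the theory of polymer gases~\cite{penrose,gruber,kp}, together with the truncation of the logarithm of a zero-free polynomial~\cite{barvinok}. The polymers here draw on a fixed supply of half-edges in each block. This couples all of them, much as a fixed particle number does in the canonical ensemble~\cite{pulvirenti}, and we control the coupling uniformly in the number and sizes of the blocks.

Section~\ref{sec:def} defines the ensembles and the optimal error. In Sec.~\ref{sec:exp} we derive an exact expansion, from which we obtain the upper bound in Sec.~\ref{sec:upper} and the lower bounds in Sec.~\ref{sec:lower}. Section~\ref{sec:det} treats blockmodel detection, and Sec.~\ref{sec:conc} concludes.

\section{Degree-corrected blockmodels and moment formulas}\label{sec:def}

There are $B$ blocks, with $e_{rs}$ edges between distinct blocks $r$ and $s$, and $e_{rr}/2$ edges inside block $r$. We put $e_r=\sum_se_{rs}$, assumed positive, and $E=\sum_re_r/2$. Each block has an integer cut-off $\Delta_r\ge1$. A degree sequence $k$, on any number of vertices, is \emph{admissible} if $0\le k_i\le\Delta_r$ for $i\in r$ and $\sum_{i\in r}k_i=e_r$. We write
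\begin{equation}
 p_{r,j}=\sum_{i\in r}k_i^j,\qquad
 \rho_{rs}=\frac{e_{rs}\Delta_r\Delta_s}{e_re_s},\qquad
 \rho=\max_{rs}\rho_{rs},\qquad
 \lambda=\sum_r\frac{e_{rr}\Delta_r}{e_r}.
\end{equation}
Thus $p_{r,0}$ is the size of block $r$. The convergence condition given in~\cite{peixoto} for the soft series reads $\rho\le1$. For $B=1$ we have $\rho=\Delta^2/M$ and $\lambda=\Delta$.

Let $\Omega$ be the number of simple graphs, or of multigraphs, with exactly these degrees and edge counts. Statements apply to both ensembles unless we say otherwise. We measure $\Omega$ against the configuration count,
\begin{equation}
 \Omega_c=\frac{\prod_re_r!}{\prod_{r<s}e_{rs}!\,\prod_re_{rr}!!\,\prod_ik_i!},
 \qquad \Phi(k)=\ln\frac{\Omega}{\Omega_c}.
\end{equation}
An \emph{$m$-moment formula} is an approximation $\Ent\approx\ln\Omega_c+F$, where $F$ is an arbitrary function of the $e_{rs}$, the $\Delta_r$, and the $p_{r,j}$ with $0\le j\le m$. For example, up to terms depending only on the $e_{rs}$, the hard-constraint expression of~\cite{peixoto} for simple graphs has $m=2$ and
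\begin{equation}\label{eq:peix}
 F=-\frac14\sum_{rs}\frac{e_{rs}^2}{e_r^2e_s^2}(p_{r,2}-e_r)(p_{s,2}-e_s)
   -\frac12\sum_r\frac{e_{rr}}{e_r^2}(p_{r,2}-e_r).
\end{equation}
For given edge counts and cut-offs, the \emph{optimal error} is
\begin{equation}
 \varepsilon_m=\inf_F\ \sup_{k\text{ admissible}}|\Phi(k)-F|.
\end{equation}
Throughout, $m\ge1$, and $(n)_j=n(n-1)\cdots(n-j+1)$. Constants implied by $O_m$ depend only on $m$.

\section{Exact expansion of the entropy}\label{sec:exp}

\subsection{Configurations}

Take $E$ labelled edges with two labelled \emph{ends} each, and place the ends in blocks as the matrix $e_{rs}$ prescribes. Give vertex $i$ a set of $k_i$ labelled half-edges. Independently in each block, choose a uniformly random bijection from the $e_r$ ends to the $e_r$ half-edges. A multigraph with adjacency matrix $A$, where $A_{ii}$ is twice the number of self-loops at $i$, arises with probability $[\Omega_c\prod_{i<j}A_{ij}!\prod_iA_{ii}!!]^{-1}$. For simple graphs, $\Omega/\Omega_c$ is therefore the probability of a simple outcome. For multigraphs it is the mean of $\prod_{i<j}A_{ij}!\prod_iA_{ii}!!$.

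A \emph{bundle} $\beta$ is a set of $l$ edges whose ends are divided into \emph{groups}, each lying in one block, in one of two ways.
\begin{itemize}
\item A \emph{parallel bundle} has $l\ge2$ and two groups, each containing one end of every edge. Its weight is $\omega_\beta=(-1)^{l-1}(l-1)!$. A set of $l$ edges between two given blocks carries one such bundle, and a set of $l$ edges inside a block carries $2^{l-1}$.
\item A \emph{loop bundle} has $l\ge1$ and one group containing all $2l$ ends. Its weight is $\omega_\beta=(-1)^l2^{l-1}(l-1)!$.
\end{itemize}
These are the weights for simple graphs. For multigraphs we use their absolute values. Let $I_\beta$ indicate that each group of $\beta$ lands on a single vertex. Then
\begin{equation}\label{eq:bundles}
 \frac{\Omega}{\Omega_c}=\Big\langle\sum_{\mathcal B}\prod_{\beta\in\mathcal B}\omega_\beta I_\beta\Big\rangle,
\end{equation}
where $\mathcal B$ runs over sets of edge-disjoint bundles.

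To see this, fix an outcome. The sum factorizes over pairs of vertices. If $n$ edges join two distinct vertices, every subset of at least two of them carries exactly one bundle with $I_\beta=1$. By the cycle decomposition, the factor is the sum of the signs of all permutations of $n$ objects. This is $1$ for $n\le1$ and $0$ otherwise, and it becomes $n!$ when signs are dropped. Next suppose that a vertex has $n\ge1$ self-loops. On each subset of size $l\ge2$ the parallel bundles cancel the loop bundle. A single edge is either unused or a loop bundle, and these two options also cancel. The factor is thus $0$. Without signs, each part of size $l$ has weight $2^l(l-1)!$, and the factor is $2^nn!=(2n)!!$. This proves Eq.~\eqref{eq:bundles}.

\subsection{Polymers}

For any object $X$ made of edges, let $|X|$ be its number of edges and $h_r(X)$ its number of ends in block $r$. For a group $g$, let $|g|$ be its number of ends.

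The mean of $\prod_{\beta\in\mathcal B}I_\beta$ is $\prod_r1/(e_r)_{h_r(\mathcal B)}$ times the number of ways to inject each group into the half-edges of some vertex of its block, with disjoint images. Write disjointness as $\prod_{\{g,g'\}}(1-\chi_{gg'})$, where $\chi_{gg'}$ indicates that two images overlap, and expand this product into graphs on the groups. We call the sets of groups forming connected components \emph{junctions}. All groups of a junction go to the same vertex, so a junction $v$ in block $r$ contributes
\begin{equation}
 \kappa(v)=\sum_{i\in r}c_v(k_i),\qquad
 c_v(k)=\sum_{\text{injections}}\ \sum_{G\text{ connected}}\ \prod_{gg'\in G}(-\chi_{gg'}).
\end{equation}
Here each $g\in v$ is injected separately into $\{1,\dots,k\}$, and $G$ runs over connected graphs on $v$.

Define the \emph{excess} of a junction, of a bundle, or of any other collection of groups, as $d=\sum_g(|g|-1)$. Images with a connected overlap graph cover at most $d_v+1$ points. Hence $c_v(k)$ is a linear combination of $\binom k1,\dots,\binom k{d_v+1}$, and
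\begin{equation}\label{eq:dep}
 \kappa(v)\text{ is a linear combination of }p_{r,1},\dots,p_{r,d_v+1},
\end{equation}
with coefficients depending only on the sizes of its groups. If $v$ consists of one group $g$, then $c_v(k)=(k)_{|g|}$.

A \emph{polymer} $\gamma$ is a nonempty set of edge-disjoint bundles, together with a division of their groups into junctions which connects all the bundles. Its weight is
\begin{equation}
 w_\gamma=\prod_{\beta\in\gamma}\omega_\beta\ \prod_{v\in\gamma}\kappa(v)\ \prod_re_r^{-h_r(\gamma)}.
\end{equation}
Equation~\eqref{eq:bundles} now reads $\Omega/\Omega_c=Z(w)$, where
\begin{equation}\label{eq:Z}
 Z(u)=\sum_\Gamma u(\Gamma)\Lambda(h(\Gamma)),\qquad
 u(\Gamma)=\prod_{\gamma\in\Gamma}u_\gamma,\qquad
 \Lambda(h)=\prod_r\frac{e_r^{h_r}}{(e_r)_{h_r}},
\end{equation}
and $\Gamma$ runs over sets of edge-disjoint polymers.

Penrose's inequality~\cite{penrose} states that the sum of $(-1)^{\text{number of edges}}$ over the connected spanning subgraphs of a graph is at most its number of spanning trees in absolute value. For a tree $T$ on $v$, at most $k^{d_v+1}\prod_{gg'\in T}|g||g'|$ choices of injections overlap along every link of $T$. Since $p_{r,d_v+1}\le e_r\Delta_r^{d_v}$, we obtain $|w_\gamma|\le\bar w_\gamma$, where
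\begin{equation}\label{eq:major}
 \bar w_\gamma=\prod_{\beta\in\gamma}z_\beta\ \prod_{v\in\gamma}\ \sum_{T\text{ tree on }v}\ \prod_{gg'\in T}\frac{|g||g'|}{e_{r(v)}},
 \qquad
 z_\beta=|\omega_\beta|\prod_{g\in\beta}\Big(\frac{\Delta_{r(g)}}{e_{r(g)}}\Big)^{|g|-1},
\end{equation}
and $r(\cdot)$ denotes the block. This majorant is the same for all admissible degree sequences.

\subsection{Sums over polymers}

We say that a parallel bundle is \emph{folded} in $\gamma$ if its two groups belong to the same junction. The next lemma is a tree summation of the usual kind~\cite{kp}.

\begin{lemma}\label{lem:tree}
Let $\phi_\beta\ge0$ and $y_\beta=17^{|\beta|}z_\beta\phi_\beta$. Suppose that $\sum_\beta h_r(\beta)y_\beta\le e_r/2$ for every $r$. Then, for every bundle $\beta_0$,
\[
 \sum_{\gamma\ni\beta_0}\bar w_\gamma\prod_{\beta\in\gamma}\phi_\beta\le y_{\beta_0}.
\]
If $\beta_0$ is a parallel bundle inside block $r$, the polymers in which it is folded contribute at most $3y_{\beta_0}/e_r$.
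\end{lemma}

\begin{proof}
Expanding Eq.~\eqref{eq:major} gives a sum over sets $\mathcal B\ni\beta_0$ of edge-disjoint bundles, and over forests on their groups which connect the bundles. A link joins two groups in the same block $r$ and has weight $|g||g'|/e_r$. In each forest select links $\tau$ forming a spanning tree of $\mathcal B$. The other links form a forest $f$.

Let $\mathcal B$ have $n$ edges. After the components of $f$ are rooted, each group has at most one parent. The groups in block $r$ have total size at most $e_r$, and every group has size at least $2$. The total weight of all possible $f$ is therefore at most
\[
 \prod_g(1+|g|)\le\prod_g3^{|g|/2}=3^n.
\]
If $\beta_0$ is folded, the path between its two groups is a closed trail on the bundles, so it cannot lie in $\tau$. Then $f$ has a link in block $r$, and the total weight of such $f$ is at most $(2n^2/e_r)3^n\le(3/e_r)6^n$.

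It remains to sum over trees of bundles rooted at $\beta_0$, with vertex weights $y'_\beta=6^{|\beta|}z_\beta\phi_\beta$ and link weights $J_{\beta\beta'}=\sum_rh_r(\beta)h_r(\beta')/e_r$. Let $Y_D(\beta)$ be the sum over trees of depth at most $D$ rooted at $\beta$, with the weight of the root omitted. Then $Y_0=1$. Since $y'_\beta\exp|\beta|\le y_\beta$, induction gives
\[
 Y_{D+1}(\beta)\le\exp\Big(\sum_{\beta'}J_{\beta\beta'}y'_{\beta'}Y_D(\beta')\Big)
 \le\exp\Big(\frac12\sum_rh_r(\beta)\Big)=\exp|\beta|.
\]
The sum over trees is thus at most $y_{\beta_0}$, which proves both claims.
\end{proof}

\subsection{Absence of zeros}

Because of the factor $\Lambda$, Eq.~\eqref{eq:Z} is not an ordinary polymer partition function. We use the deletion recursion of Gruber and Kunz~\cite{gruber}, supplemented by two relations which handle $\Lambda$. Put $K=2^{13}$, and let $\mathcal U$ be the convex set of complex weights $u$ such that
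\begin{equation}\label{eq:U}
 \sum_{\gamma\ni a}|u_\gamma|K^{|\gamma|}\le\frac14\qquad\text{for every edge }a.
\end{equation}

\begin{lemma}\label{lem:zero}
On $\mathcal U$ we have $Z\ne0$ and $|\partial\ln Z/\partial u_\gamma|\le K^{|\gamma|}$.
\end{lemma}

\begin{proof}
For a set of edges $X$ and an integer vector $h$ with $0\le h_r\le h_r(X)$, put
\[
 R(X,h)=\sum_{\Gamma\text{ avoiding }X}u(\Gamma)\Lambda(h+h(\Gamma)),\qquad
 W(X,h)=2^{|X|}\,64^{\sum_rh_r}.
\]
Adding a disjoint polymer $\gamma$ to $X$, and $h(\gamma)$ to $h$, multiplies $W$ by $K^{|\gamma|}$. Let $\mu$ be the maximum of $|R|/W$ over the finitely many pairs $(X,h)$. It is positive, because $R(X,0)=1$ when $X$ contains all edges. We show that $|R|<\mu W$ at every pair other than $(\emptyset,0)$.

\emph{Case 1: $h=0$ and $X\neq\emptyset$.} Choose $a\in X$ and put $X'=X\setminus\{a\}$. Separating the terms of $R(X',0)$ which use $a$ gives
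\[
 R(X,0)=R(X',0)-\sum_{\gamma\ni a,\ \gamma\cap X'=\emptyset}u_\gamma R(X'\cup\gamma,h(\gamma)).
\]
Hence $|R(X,0)|\le\frac12(1+\frac14)\mu W(X,0)$.

\emph{Case 2: $1\le h_r\le e_r/2$ for some $r$.} Let $\mathbf 1_r$ be the $r$th unit vector. The identity $(e_r-j_r+1)\Lambda(j)=e_r\Lambda(j-\mathbf 1_r)$, applied to $j=h+h(\Gamma)$, gives
\[
 (e_r-h_r+1)R(X,h)=e_rR(X,h-\mathbf 1_r)+\sum_{\gamma\cap X=\emptyset}h_r(\gamma)u_\gamma R(X\cup\gamma,h+h(\gamma)).
\]
Summing Eq.~\eqref{eq:U} over the ends in block $r$ yields $\sum_\gamma h_r(\gamma)|u_\gamma|K^{|\gamma|}\le e_r/4$. Hence $|R(X,h)|\le2(\frac1{64}+\frac14)\mu W(X,h)$.

\emph{Case 3: $h_r>e_r/2$ for some $r$.} Here we remove the whole block. Let $X_r$ be the set of the at most $e_r$ edges with an end in $r$, and fix the set $\Gamma_1$ of polymers in $\Gamma$ which meet $X_r$. This gives
\[
 R(X,h)=\sum_{\Gamma_1}u(\Gamma_1)\frac{e_r^{\,j}}{(e_r)_j}R(X\cup X_r\cup\Gamma_1,h'),
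\]
where $j=h_r+h_r(\Gamma_1)$, and $h'$ is $h+h(\Gamma_1)$ with its $r$th entry set to zero. The fraction is at most $e_r^{e_r}/e_r!\le3^{e_r}$. The value of $W$ at the new pair is at most $2^{e_r}64^{-e_r/2}K^{|\Gamma_1|}W(X,h)$. Assigning each polymer to its first edge in $X_r$ shows that $\sum_{\Gamma_1}|u(\Gamma_1)|K^{|\Gamma_1|}\le(5/4)^{e_r}$. Hence $|R(X,h)|\le(15/16)^{e_r}\mu W(X,h)$.

The maximum is therefore attained at $(\emptyset,0)$, and $|Z|=\mu>0$. The second claim follows from $\partial Z/\partial u_\gamma=R(\gamma,h(\gamma))$.
\end{proof}

On $\mathcal U$ we use the continuous branch of $\ln Z$ which vanishes at $u=0$. For real weights it is real, and $Z>0$.

\section{A formula with $m$ moments}\label{sec:upper}

A parallel bundle of $l$ edges has excess $2l-2$, and a loop bundle has excess $2l-1$. Define the \emph{order} of a bundle by $o_\beta=\lceil d_\beta/2\rceil$, and put $o_\gamma=\sum_{\beta\in\gamma}o_\beta$. Note that $|\beta|\le d_\beta\le2o_\beta$.

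Fix an edge $a$ between blocks $r\ne s$. The sum of $z_\beta$ over the bundles of $l$ edges which contain $a$ is
\[
 \binom{e_{rs}-1}{l-1}(l-1)!\Big(\frac{\Delta_r\Delta_s}{e_re_s}\Big)^{l-1}\le\rho^{l-1}.
\]
For an edge inside block $r$ we use $\binom{e_{rr}/2-1}{l-1}2^{l-1}(l-1)!\le e_{rr}^{l-1}$. The parallel bundles again give at most $\rho^{l-1}$, and the loop bundles give at most $\rho^{l-1}\Delta_r/e_r$. In such a block $\Delta_r/e_r\le\sqrt\rho$ and $e_{rr}\Delta_r/e_r\le\rho e_r$. Consequently
\begin{align}
 \sum_{\beta\ni a,\ d_\beta=d}z_\beta&\le\rho^{d/2}, &
 \sum_{o_\beta=n}h_r(\beta)z_\beta&\le2e_r\rho^n, \label{eq:z1}\\
 \sum_{\beta\text{ loop},\ o_\beta=n}z_\beta&\le\lambda\rho^{n-1}, &
 \sum_r\frac1{e_r}\sum_{\substack{\beta\text{ parallel inside }r\\ o_\beta=n}}z_\beta&\le\lambda\rho^n. \label{eq:z2}
\end{align}

From now on we put
\begin{equation}
 C_0=(85K)^2,\qquad \rho_0=\frac1{4C_0},\qquad x_0=(C_0\rho)^{-1/2},
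\end{equation}
and assume $\rho\le\rho_0$, so that $x_0\ge2$. We have not tried to optimize these constants.

Apply Lemma~\ref{lem:tree} with $\phi_\beta=K^{|\beta|}x_0^{d_\beta}$. By Eq.~\eqref{eq:z1}, $\sum_{\beta\ni a}y_\beta\le\sum_{d\ge1}5^{-d}=1/4$. The hypothesis follows by summing over the ends in a block, and we get
\begin{equation}\label{eq:conv}
 \sum_{\gamma\ni a}\bar w_\gamma K^{|\gamma|}x_0^{d_\gamma}\le\frac14.
\end{equation}
We may also apply the lemma with $\phi_\beta=K^{|\beta|}x_0^{2o_\beta}$. In that case $y_\beta\le z_\beta(25\rho)^{-o_\beta}$, and Eq.~\eqref{eq:z1} gives $\sum_\beta h_r(\beta)y_\beta\le e_r/12$. Call a polymer \emph{looped} if it has a loop bundle, and \emph{folded} if it has a folded bundle. Summing Eq.~\eqref{eq:conv} over $a$ gives the first bound below. Taking $\beta_0$ to be a loop or a folded bundle in the second application, and using Eq.~\eqref{eq:z2}, gives the other two:
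\begin{align}
 \sum_{d_\gamma\ge2n}\bar w_\gamma K^{|\gamma|}&\le E(C_0\rho)^n,\label{eq:tA}\\
 \sum_{\gamma\text{ looped},\ o_\gamma\ge n}\bar w_\gamma K^{|\gamma|}&\le C_0\lambda(C_0\rho)^{n-1},\label{eq:tB}\\
 \sum_{\gamma\text{ folded},\ o_\gamma\ge n}\bar w_\gamma K^{|\gamma|}&\le\lambda(C_0\rho)^n.\label{eq:tC}
\end{align}

Let $\Xi(x)$ be the value of $Z$ at the weights $w_\gamma x^{d_\gamma}$. It is a polynomial of degree at most $2E$, with $\Xi(0)=1$ and $\Xi(1)=\Omega/\Omega_c$. By Eq.~\eqref{eq:conv} and Lemma~\ref{lem:zero}, it has no zeros in $|x|\le x_0$. In particular $\Omega>0$. The coefficient of $x^d$ in $\ln\Xi$ is $T_d=-d^{-1}\sum_\zeta\zeta^{-d}$, where $\zeta$ runs over the zeros. Therefore
\begin{equation}\label{eq:taylor}
 \Big|\Phi-\sum_{d<D}T_d\Big|\le4Ex_0^{-D}\qquad(D\ge1).
\end{equation}

Call a polymer \emph{$m$-high} if it has a junction of excess at least $m$. Let $\Xi_m(x)$ be obtained from $\Xi(x)$ by setting the weights of these polymers to zero, and define
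\begin{equation}\label{eq:Fm}
 F_m=\sum_{d=1}^{2m-1}[x^d]\ln\Xi_m(x).
\end{equation}
By Eq.~\eqref{eq:dep}, this is a polynomial in the $p_{r,j}$ with $j\le m$, whose coefficients depend only on the $e_{rs}$. For $m=2$ the surviving polymers are single self-loops and pairs of parallel edges, the two objects behind Eq.~\eqref{eq:peix}.

The argument for Eq.~\eqref{eq:taylor} gives $|\ln\Xi_m(1)-F_m|\le4E(C_0\rho)^m$. By Lemma~\ref{lem:zero} and the convexity of $\mathcal U$, the difference $|\Phi-\ln\Xi_m(1)|$ is at most the sum of $\bar w_\gamma K^{|\gamma|}$ over the $m$-high polymers. Each of these is of at least one of three kinds.
\begin{enumerate}
\item It is neither looped nor folded. The groups of a junction then belong to distinct parallel bundles, so $d_\gamma\ge2m$.
\item It is looped. Then $2o_\gamma\ge d_\gamma+1\ge m+1$, so $o_\gamma\ge\hm+1$.
\item It is folded. Then $2o_\gamma\ge d_\gamma\ge m$, so $o_\gamma\ge\lceil m/2\rceil$.
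\end{enumerate}
Equations~\eqref{eq:tA}--\eqref{eq:tC} bound the three contributions, and we arrive at the following result.

\begin{theorem}\label{th:upper}
If $\rho\le\rho_0$, every admissible degree sequence is realizable, and for every $m\ge1$,
\[
 |\Phi-F_m|\le5E(C_0\rho)^m+2C_0\lambda(C_0\rho)^{\hm}.
\]
\end{theorem}

\section{Lower bounds}\label{sec:lower}

\subsection{Degree sequences with equal moments}\label{sec:seq}

We use the classical fact that a finite difference of order $q+1$ annihilates polynomials of degree at most $q$. Let $q\ge1$, $\Delta_r\ge q+1$ and $e_r\ge2^{q+1}\Delta_r$, and put
\[
 b_r=\Big\lfloor\frac{\Delta_r}{q+1}\Big\rfloor,\qquad
 \nu_r=\Big\lfloor\frac{e_r}{2^{q+1}\Delta_r}\Big\rfloor.
\]
For $t\in\{-1,0,1\}$, give block $r$
\begin{equation}
 \nu_r\big[1+t(-1)^{q+1-j}\big]\binom{q+1}{j}\quad\text{vertices of degree }jb_r,\qquad j=0,\dots,q+1.
\end{equation}
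Their total degree is independent of $t$ and at most $e_r/2$. Bring it up to $e_r$ with vertices of degree $\Delta_r$ and at most one vertex of smaller degree. The resulting sequences $k^{(t)}$ are admissible, and block $r$ has of order $e_r/\Delta_r$ vertices. All $p_{r,j}$ are affine functions of $t$, and they are constant for $0\le j\le q$. The slope of $p_{r,q+1}$ is
\begin{equation}\label{eq:delta}
 \delta_r=\nu_rb_r^{q+1}(q+1)!\ \ge\ \frac{e_r\Delta_r^q}{2\cdot11^{q+1}}\ \ge\ 250^{-q}e_r\Delta_r^q,
\end{equation}
where we used $\lfloor y\rfloor\ge y/2$ for $y\ge1$, and $n!\ge n^n\exp(-n)$.

\subsection{Parallel edges}

The first term of Eq.~\eqref{eq:main} appears in a second difference. Let $e_{\min}$ be the smallest nonzero $e_{rs}$.

\begin{lemma}\label{lem:second}
Suppose that $\rho\le\rho_0$ and that all $e_r\ge8m$. Let $k^{(-1)},k^{(0)},k^{(1)}$ be admissible sequences for which all $p_{r,j}$ are affine in $t$, and constant for $j\le m$. Let $\delta_r$ be the slope of $p_{r,m+1}$. For simple graphs,
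\begin{equation}\label{eq:second}
 \Phi(k^{(1)})+\Phi(k^{(-1)})-2\Phi(k^{(0)})
 =\frac{(-1)^m}{m+1}\sum_{rs}\Big(\frac{e_{rs}}{e_re_s}\Big)^{m+1}\delta_r\delta_s
 +O_m\Big(E\rho^m\big(\sqrt\rho+e_{\min}^{-1}\big)\Big).
\end{equation}
For multigraphs the same holds without the sign $(-1)^m$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:dep}, each $\kappa(v)$ is affine in $t$, and constant if $d_v<m$. If $d_v=m$, its slope is $O_m(1)\delta_r$, and it is exactly $\delta_r$ when $v$ is a single group. The total excess is the sum of the excesses of the junctions, so the coefficient of $t^j$ in $\Xi(x)$ is divisible by $x^{jm}$.

Let $P$ and $Q$ be the coefficients of $tx^m$ and $t^2x^{2m}$ in $\Xi$. Taking the logarithm shows that $T_d$ is affine in $t$ for $d<2m$, and that $T_{2m}$ is quadratic with $t^2$ coefficient $Q-P^2/2$. By Eq.~\eqref{eq:taylor}, the left side of Eq.~\eqref{eq:second} equals
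\[
 2Q-P^2+O_m(E\rho^{m+1/2}).
\]

Every junction has positive excess. The terms of $P$ therefore have exactly one junction, and those of $Q$ exactly two, each of excess $m$. Thus every term of $2Q-P^2$ involves two junctions, say in blocks $r$ and $s$, possibly equal. If these have $n_1$ and $n_2$ groups, the term has $n=m+(n_1+n_2)/2\le2m$ edges, counted with multiplicity in $P^2$.

The terms with $r\ne s$ and no edge between $r$ and $s$ cancel exactly, because $\Lambda$ factorizes over blocks. Every other term contains an edge of type $rs$. For given $r$ and $s$ there are $O_m(1)$ shapes of terms, up to the choice of edge labels. We have $|\delta_r|\le e_r\Delta_r^m$, and $(e_r)_h\ge(e_r/2)^h$ for $h\le4m$. Up to a factor $O_m(1)$, one shape therefore contributes at most
\[
 \frac{e_r\Delta_r^m}{e_r^{m+n_1}}\,\frac{e_s\Delta_s^m}{e_s^{m+n_2}}\prod_{\text{edges}}e_{r's'}
 =\frac{e_re_s}{\Delta_r^{n_1}\Delta_s^{n_2}}\prod_{\text{edges}}\rho_{r's'}
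 \le e_{rs}\rho^{n-1},
\]
where $r's'$ is the type of each edge. The shapes with $n\ge m+2$ contribute $O_m(E\rho^{m+1})$ in total.

If $n=m+1$, both junctions are single groups of size $m+1$, and there are two possibilities. The groups may be two loop bundles of $l=(m+1)/2$ edges in the same block. With $\omega$ the weight of such a bundle, they contribute
\[
 \frac{\omega^2\delta_r^2}{(l!)^2}\left[\frac{(e_{rr}/2)_{2l}}{(e_r)_{4l}}-\Big(\frac{(e_{rr}/2)_l}{(e_r)_{2l}}\Big)^2\right]
 =O_m\Big(\frac{e_{rr}\rho^m}{e_{\min}}\Big),
\]
since each falling factorial is the corresponding power times $1+O_m(1/e_{\min})$. Otherwise the groups form one parallel bundle of $m+1$ edges. These bundles contribute to $Q$ the amount
\[
 (-1)^mm!\left[\sum_{r<s}\binom{e_{rs}}{m+1}\frac{\delta_r\delta_s}{(e_r)_{m+1}(e_s)_{m+1}}
 +\sum_r2^m\binom{e_{rr}/2}{m+1}\frac{\delta_r^2}{(e_r)_{2m+2}}\right],
\]
without the sign for multigraphs. Doubling this and replacing falling factorials by powers gives Eq.~\eqref{eq:second}.
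\end{proof}

Now fix $m$ and $0<\eta\le1$, and assume that
\begin{equation}\label{eq:hyp}
 \Delta_r\ge m+2,\qquad e_r\ge2^{m+2}\Delta_r,\qquad
 \rho_{rs}\ge\eta\rho\ \text{ whenever }e_{rs}>0.
\end{equation}
In the rest of this subsection and the next, $c_1,c_2,\dots$ are positive constants depending only on $m$ and $\eta$. We take $\rho$ and $1/e_{\min}$ sufficiently small in terms of $m$ and $\eta$.

Use the sequences of Sec.~\ref{sec:seq} with $q=m$. By Eq.~\eqref{eq:delta}, the sum in Eq.~\eqref{eq:second} is at least $250^{-2m}\sum_{rs}e_{rs}\rho_{rs}^m\ge c_1E\rho^m$, and so it dominates the error term. An $m$-moment formula has the same $F$ for all three sequences, so the second difference is at most $4\varepsilon_m$ in absolute value. Hence
\begin{equation}\label{eq:low1}
 \varepsilon_m\ge c_2E\rho^m.
\end{equation}

\subsection{Self-loops}

The second term of Eq.~\eqref{eq:main} appears in a first difference. Put $l=\hm+1$, and use the sequences of Sec.~\ref{sec:seq} with $q=2l-1$, which is $m$ or $m+1$. Let $w^\pm$ be the polymer weights of $k^{(\pm1)}$, and put $u(\theta)=\theta w^++(1-\theta)w^-$. Then
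\begin{equation}\label{eq:first}
 \Phi(k^{(1)})-\Phi(k^{(-1)})=\sum_\gamma(w^+_\gamma-w^-_\gamma)\int_0^1\frac{\partial\ln Z}{\partial u_\gamma}(u(\theta))\,d\theta.
\end{equation}
Only $q$-high polymers contribute. We bound most of them with Lemma~\ref{lem:zero} and Eqs.~\eqref{eq:tA}--\eqref{eq:tC}. Those which are neither looped nor folded give $O_m(E\rho^q)$. The folded ones have order at least $l$ and give $O_m(\lambda\rho^l)$. The looped ones of order at least $l+1$ also give $O_m(\lambda\rho^l)$.

Any remaining polymer is looped, is not folded, and has order at most $l$. Its excess is then at most $2l-1=q$, so its junction of excess at least $q$ is its only junction, and it has exactly one loop bundle. A parallel bundle in it would be folded. The polymer is thus a single loop bundle of $l$ edges. Block $r$ has $\binom{e_{rr}/2}{l}$ of these, and for each of them
\[
 w^+_\gamma-w^-_\gamma=2\omega\delta_re_r^{-2l},
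\]
where the bundle weight $\omega$ depends only on $l$.

For such a polymer, evaluate $\partial\ln Z/\partial u_\gamma$ at the weights $u_{\gamma'}(\theta)x^{d_{\gamma'}}$. By Eq.~\eqref{eq:conv} and Lemma~\ref{lem:zero}, the result is analytic in $|x|<x_0$ and bounded by $K^l$. Its value at $x=0$ is $\Lambda(h(\gamma))\ge1$. By the Schwarz lemma, its value at $x=1$, which is real, is at least $1-2K^l/x_0\ge1/2$. These terms of Eq.~\eqref{eq:first} therefore share a sign, and their total has absolute value at least
\[
 c_3\sum_r\frac{e_{rr}^l\Delta_r^{2l-1}}{e_r^{2l-1}}
 =c_3\sum_r\frac{e_{rr}\Delta_r}{e_r}\rho_{rr}^{l-1}\ge c_4\lambda\rho^{l-1}.
\]
The two sequences share their first $m$ moments, so $2\varepsilon_m\ge\frac12c_4\lambda\rho^{l-1}-O_m(E\rho^m)$. Together with Eq.~\eqref{eq:low1} this gives $\varepsilon_m\ge c_5\lambda\rho^{\hm}$. Combining both lower bounds with Theorem~\ref{th:upper}, we obtain our main result.

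\begin{theorem}\label{th:lower}
For every $m\ge1$ and $0<\eta\le1$ there are constants $c,C>0$ with the following property. If Eq.~\eqref{eq:hyp} holds, $\rho\le c$ and $e_{\min}\ge C$, then for any number of blocks,
\[
 c\big(E\rho^m+\lambda\rho^{\hm}\big)\le\varepsilon_m\le C\big(E\rho^m+\lambda\rho^{\hm}\big).
\]
\end{theorem}

For $B=1$ all the hypotheses hold if $m+2\le\Delta\le c_m\sqrt M$, with $c_m>0$ small enough, and the theorem gives
\begin{equation}\label{eq:B1}
 \varepsilon_m\asymp\frac{\Delta^{2m}}{M^{m-1}}+\frac{\Delta^{2\hm+1}}{M^{\hm}}.
\end{equation}
For $m=2$ this is of order $\Delta^4/M$, the error term of~\cite{mckay}. For $m=3$ and $\Delta^3=O(M)$ it is of order $\Delta^3/M$, the error term of~\cite{mw}. Neither can be reduced, as a function of $\Delta$ and $M$, by changing the way in which the moments are used. In general, within the stated range, $\varepsilon_m\to0$ if and only if $\Delta=o(M^{(m-1)/(2m)})$. When $\Delta\asymp N^\alpha$ and $M\asymp N^{1+\alpha}$, this is the condition $\alpha<(m-1)/(m+1)$. The thresholds for $m=2,3,4,5$ are $1/3$, $1/2$, $3/5$ and $2/3$.

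One could enlarge the class of formulas by allowing an extra term $\sum_r\sum_{i\in r}f_r(k_i)$, with arbitrary functions $f_r$ which may themselves depend on the edge counts and the first $m$ moments. Under the same hypotheses, the optimal error then has order exactly $E\rho^m$. Indeed, the extra term cancels in the second difference, so Eq.~\eqref{eq:low1} survives. Conversely, by Eq.~\eqref{eq:dep}, a product of two moments beyond the $m$th needs excess at least $2m$. Hence $\sum_{d<2m}T_d$ is affine in these moments and belongs to the enlarged class, and Eq.~\eqref{eq:taylor} bounds its error.

\subsection{Dense ensembles}

The constants in Theorem~\ref{th:lower} depend on $m$. To let $m$ grow we use a direct argument for simple bipartite graphs. Take two blocks with $e_{11}=e_{22}=0$, $e_{12}=E=n\Delta$ and $\Delta_1=\Delta_2=\Delta$, so that $\rho=\Delta/n$ and $\lambda=0$. Assume that $\rho\le\rho_0$, $\Delta\ge m+1$ and $n\ge2^{m+1}$. Let block $2$ consist of $n$ vertices of degree $\Delta$, and give block $1$ either of the sequences $k^{(\pm1)}$ with $q=m$.

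If the degrees in block $2$ are left free, there are $\prod_{i\in1}\binom n{k_i}$ graphs. They fall into at most $(E+1)^n$ classes according to those degrees, and the regular class is a largest one. To see this, take two vertices of block $2$ whose degrees differ by at least $2$. Fix all other edges, together with the union and the intersection of their neighbourhoods. The number of completions is a binomial coefficient, which does not decrease when one unit is moved from the larger degree to the smaller. It follows that
\[
 \Phi=\text{const}+\sum_{i\in1}f(k_i)-\theta\,n\ln(E+1),\qquad
 f(y)=\ln\frac{\Gamma(n+1)}{\Gamma(n-y+1)},
\]
where $0\le\theta\le1$, $\Gamma$ is the gamma function, and the constant is the same for both sequences.

By the mean value theorem for finite differences, the two values of $\sum_if(k_i)$ differ by $2\delta_1f^{(m+1)}(y)/(m+1)!$ for some $0\le y\le\Delta$. Moreover,
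\[
 |f^{(m+1)}(y)|=m!\sum_{j\ge1}(n-y+j)^{-m-1}\ge\frac{(m-1)!}{(2n)^m}.
\]
Using Eq.~\eqref{eq:delta} and $m(m+1)\le3^m$, we obtain the lower bound below. The upper bound is Theorem~\ref{th:upper}.

\begin{theorem}\label{th:dense}
For this bipartite ensemble of simple graphs, with $\rho\le\rho_0$, $\Delta\ge m+1$ and $n\ge2^{m+1}$,
\[
 E(\rho/1500)^m-n\ln(E+1)\le\varepsilon_m\le5E(C_0\rho)^m.
\]
The upper bound holds for all $m$.
\end{theorem}

If $n\to\infty$ with $\rho\le\rho_0$ bounded away from zero, the least $m$ for which $\varepsilon_m\le1$ is therefore of order $\ln n$. The same order is needed even for an error of $n^{3/2}$.

\section{Blockmodel detection}\label{sec:det}

\subsection{Partitions with equal moments}

In inference the graph is fixed and the partition varies. The obstruction persists in this setting. Fix $m$, let $M$ be divisible by $4$, let $\Delta\ge m+1$, and take $\rho=\Delta^2/M$ sufficiently small in terms of $m$. Construct the single-block sequences $k^{(\pm1)}$ with $q=m$ and $M/2$ half-edges. By Theorem~\ref{th:upper} they are realized by simple graphs $G_+$ and $G_-$. Let $G$ be the disjoint union of two copies of each. It has $E=M$ edges and $N\asymp M/\Delta$ vertices.

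Let the partition $\pi$ put both copies of $G_+$ in one block and both copies of $G_-$ in the other. Let $\pi'$ put one copy of each graph in each block, so that each block has the degrees of two copies of $k^{(0)}$. The partitions have the same block sizes, edge counts and first $m$ moments. Every quality function of these data gives them the same score. This includes modularity~\cite{newman}, the likelihood of~\cite{karrer}, and the likelihood of~\cite{peixoto} with $L\le m-1$.

No edges join the blocks, so the entropy of either partition is a sum of two single-block entropies. The factor $\Omega_c$ is the same for both partitions. Applying Lemma~\ref{lem:second} to the doubled sequences, whose slope satisfies $\delta\asymp M\Delta^m$, we find for simple graphs
\begin{equation}\label{eq:part}
 \Ent(\pi)-\Ent(\pi')=\frac{(-1)^m\delta^2}{(m+1)M^{m+1}}\big[1+O_m(\sqrt\rho)\big].
\end{equation}
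The exact log-likelihoods thus differ by order $E\rho^m$. If $\Delta\asymp N^\alpha$ with $m/(m+1)<\alpha<1$, this is asymptotically larger than $N\ln2$, the cost of encoding an arbitrary partition into two blocks.

\subsection{The series for ``soft'' constraints}

Up to a positive factor and terms independent of the partition, the log-likelihood of~\cite{peixoto} is $-\Ent_L$, where
\begin{equation}\label{eq:SL}
 \Ent_L=E-\sum_ik_i\ln k_i-\frac12\sum_{rs}e_{rs}\ln\frac{e_{rs}}{e_re_s}
 -\frac12\sum_{rs}\sum_{l=1}^L\frac{p_{r,l+1}\,p_{s,l+1}}{l(l+1)}\Big(\frac{e_{rs}}{e_re_s}\Big)^{l+1}.
\end{equation}
Peixoto points out that this remains an approximation as $L\to\infty$. The example above with $m=2$ shows how much is lost. For $L\le1$ the two partitions are tied. The term with index $l\ge3$ is $O(M\rho^l)$, so for every $2\le L\le\infty$,
\begin{equation}\label{eq:wrong}
 \Ent_L(\pi)-\Ent_L(\pi')=-\frac{\delta^2}{6M^3}\big[1+O(\rho)\big],
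 \qquad\text{whereas}\qquad
 \Ent(\pi)-\Ent(\pi')=\frac{\delta^2}{3M^3}\big[1+O(\sqrt\rho)\big].
\end{equation}
The series ranks these two partitions in the wrong order, and its error in their difference stays of order $E\rho^2$ however many terms are kept.

This is not caused by the difference between hard and soft constraints. For one block, with isolated vertices removed, the soft entropy $\Ent_{\rm soft}$ is the maximum of $\frac12\sum_{ij}H(X_{ij})$ over symmetric matrices with entries in $[0,1]$ and row sums $k_i$, where $H$ is the binary entropy. The series $\Ent_\infty$ is the value at $X^0_{ij}=k_ik_j/M$. Put
\[
 \bar k=\frac{p_2}{M},\qquad y_{ij}=-\frac{(k_i-\bar k)(k_j-\bar k)}{M},\qquad X^*_{ij}=X^0_{ij}(1+y_{ij}).
\]
A similar correction occurs in the edge probabilities of~\cite{liebenau}. We have $|y_{ij}|\le\rho$, and $X^*$ has the required row sums. Also
\[
 H'(X^*_{ij})=-\ln X^0_{ij}-(X^0_{ij}+y_{ij})+\xi_{ij},\qquad \xi_{ij}=O(\rho^2),
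\]
and the first two terms on the right have the form $\theta_i+\theta_j$. For every feasible $X$ it follows that
\[
 \sum_{ij}\big[H(X_{ij})-H(X^*_{ij})\big]=\sum_{ij}\big[\xi_{ij}(X_{ij}-X^*_{ij})-D(X_{ij}\|X^*_{ij})\big],
\]
where $D$ is the binary relative entropy. Maximizing each summand separately bounds the right side by $\sum_{ij}X^*_{ij}[\exp(\xi_{ij})-1-\xi_{ij}]=O(M\rho^4)$. At $X=X^0$ the right side equals $-\frac12\sum_{ij}X^0_{ij}y_{ij}^2+O(M\rho^3)$. Therefore
\begin{equation}
 \Ent_{\rm soft}=\Ent_\infty+\frac{(p_3-p_2^2/M)^2}{4M^3}+O(M\rho^3).
\end{equation}
The extra term adds $\delta^2/(2M^3)$ to the difference between $\pi$ and $\pi'$. The exact soft entropies thus also differ by $[1+O(\rho)]\,\delta^2/(3M^3)$, and they rank the partitions as the hard entropies do.

\section{Conclusion}\label{sec:conc}

Under the hypotheses of Theorem~\ref{th:lower}, the first $m$ degree moments of each block determine the correction to the configuration entropy to within order $E\rho^m+\lambda\rho^{\hm}$, and no better. The first term is forced by bundles of $m+1$ parallel edges, and the second by bundles of $\hm+1$ self-loops. The polynomial of Eq.~\eqref{eq:Fm} reaches this limit. The series of Eq.~\eqref{eq:SL}, in contrast, can retain an error of order $E\rho^2$ at every truncation.

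All of these results require $\rho$ to be smaller than a constant, and our constant is far from the value $1$ at which the soft series stops converging. We do not know the optimal error in the intermediate range. Our examples for detection compare two given partitions. It remains open how the same obstruction affects the partition which maximizes a moment-based likelihood on a typical sample.

\end{document}
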